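# Complexity of Faceted Explanations in Propositional Abduction: A Short Proof

Claude

*Autonomous unpublished manuscript*

**Abstract.** In positive propositional abduction, a hypothesis is a facet if it belongs to some subset-minimal explanation but not to all of them. Schmidt, Maizia, Lagerkvist and Fichte (2025) classified the complexity of recognizing facets over Boolean constraint languages, leaving two co-clones open. We give a short proof of their classification that assumes no earlier result on abduction. One hitting set criterion solves all their tractable cases. Two direct reductions, one with clauses and one with equations, give all the hard cases. We also show that the two open cases are solvable in polynomial time. For infinite languages, the upper bounds assume the usual representation of constraints by clauses or equations.

## 1 Introduction

Ingrid's car will not start, and its dashboard stays dark. A flat battery would account for both observations, and so would a loose cable. An empty tank would account for the engine, but she can ignore it: whatever explains the dashboard already explains the engine. The battery and the cable are thus *facets*. Each occurs in a minimal explanation, and each can be avoided.

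How hard it is to recognize facets depends on the constraints allowed in the knowledge base. The main theorem of Schmidt et al. (2025, Theorem 3.3) places the problem in P, or shows it to be NP-complete or $\Sigma_2^P$-complete, for all Boolean co-clones but two. Their proof has fifteen lemmas. It treats the tractable languages by separate algorithms. It derives hardness through chains of reductions that rest on the classification of abduction by Nordh and Zanuttini (2008) and on a theorem of Mahmood et al. (2021) about defining equality.

This paper makes three **contributions**.

1. We solve all their tractable cases by Ingrid's reasoning. The minimal explanations are the minimal hitting sets of an easily computed family, from which the facets can be read off.
2. We prove all lower bounds by two reductions from satisfiability and its $\exists\forall$ version, aimed directly at the five minimal hard co-clones. They need neither of the two imported theorems, and no general lemma for removing or simulating unit clauses.
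3. We give a polynomial-time algorithm for the two open co-clones. This part is independent of the short proof.

*Related Works.* Several ingredients come from Schmidt et al. (2025), whose statements we number as in the arXiv version. These are the certificates for facets, the sets of single hypotheses explaining a manifestation, the classes of equivalent variables, and the idea of letting a conflict entail a manifestation. Encoding an assignment by pairs of hypotheses is standard. See Eiter and Gottlob (1995), who proved $\Sigma_2^P$-hardness of relevance, and Friedrich et al. (1990) for NP-hardness over definite Horn theories. Symmetrized clauses were used for abduction by Creignou and Zanuttini (2006), and hardness of explanation existence for affine languages is part of the work of Nordh and Zanuttini (2008).

The observation that prime relations can be defined without equality appears in Schmidt et al. (2026, Lemma 3.2). Covering models of abduction are classical (see Bylander et al. 1991), as is the fact on hitting sets that we use (Berge 1989). Section 4 uses the dependence graph of a matroid basis (Krogdahl 1977). We prove everything that we take from these works. The simplification lies in how the ingredients are chosen and combined.

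## 2 Preliminaries

### 2.1 Computational Complexity

Hardness refers to polynomial-time many-one reductions. Satisfiability of CNF formulas is NP-complete (Cook 1971). Deciding the truth of $\exists X\forall Y\,D$, with $D$ in 3-DNF, is $\Sigma_2^P$-complete (Stockmeyer 1976; Wrathall 1976).

### 2.2 Restrictions of Constraint Languages

A *constraint language* $\Gamma$ is a set of Boolean relations. A *$\Gamma$-formula* is a conjunction of atoms $R(z_1,\dots,z_r)$ with $R\in\Gamma$. The *co-clone* $\langle\Gamma\rangle$ consists of the relations definable from $\Gamma$ and equality by conjunction and existential quantification. We disregard the empty relation, since an instance that uses it is trivially negative.

Each co-clone in Table 1 consists of the relations that are conjunctions of the listed constraints (Creignou et al. 2008).

| Co-clone | Constraints |
|---|---|
| $\mathsf{IV}_2$ (dual Horn) | clauses with at most one negative literal |
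| $\mathsf{IE}_2$ (Horn) | clauses with at most one positive literal |
| $\mathsf{ID}_2$ (2-CNF) | clauses with at most two literals |
| $\mathsf{IL}_2$ (affine) | linear equations modulo 2 |
| $\mathsf{ID}_1$ (2-affine) | unit clauses, equalities, disequalities |
| $\mathsf{IS}_{12}$ (essentially negative) | unit clauses, equalities, negative clauses |
| $\mathsf{IS}^2_{11}$ | implications, negative clauses with at most two literals |
| $\mathsf{IE}$ | clauses with exactly one positive and at least one negative literal |
| $\mathsf{IL}_0$, $\mathsf{IL}_1$ | equations satisfied by the all-0, respectively all-1, assignment |
| $\mathsf{IL}_3$ | equations with an even number of variables |

*Table 1: Co-clones and their constraints.*

In addition, $\mathsf{IL}=\mathsf{IL}_0\cap\mathsf{IL}_1$, and $\mathsf{IN}$ consists of the relations that are closed under complementing all coordinates and contain both constant tuples.

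A language is *Schaefer* if it lies in one of the first four co-clones of Table 1. In that case, satisfiability of $\Gamma$-formulas with added unit clauses is in P (Schaefer 1978). For upper bounds over an infinite language, we assume as usual that constraints are presented by clauses or equations of the kind in question. The lower bounds use only finitely many relations.

From Post's lattice (Post 1941; Böhler et al. 2005) we need only Table 2. The co-clones in its first four rows are Schaefer.

| Co-clones | Each contains |
|---|---|
| $\mathsf{IS}^k_{11},\mathsf{IS}^k_{10}$ for $k\ge2$, $\mathsf{IS}_{11},\mathsf{IS}_{10},\mathsf{ID}_2$ | $\mathsf{IS}^2_{11}$ |
| $\mathsf{IE},\mathsf{IE}_0,\mathsf{IE}_1,\mathsf{IE}_2$ | $\mathsf{IE}$ |
| $\mathsf{IL}_0,\mathsf{IL}_2,\mathsf{IL}_3$ | $\mathsf{IL}_0$ or $\mathsf{IL}_3$ |
| $\mathsf{IL},\mathsf{IL}_1$ | $\mathsf{IL}$ |
| $\mathsf{IN},\mathsf{IN}_2,\mathsf{II},\mathsf{II}_0,\mathsf{II}_1,\mathsf{BR}$ | $\mathsf{IN}$ |

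*Table 2: All co-clones that lie in none of $\mathsf{IV}_2$, $\mathsf{ID}_1$ and $\mathsf{IS}_{12}$.*

### 2.3 Propositional Abduction

An *instance* over $\Gamma$ is a triple $(\mathrm{KB},H,M)$. The knowledge base $\mathrm{KB}$ is a $\Gamma$-formula. The *hypotheses* $H$ and the *manifestations* $M$ are sets of variables of $\mathrm{KB}$, which may overlap. We identify a set of variables with its conjunction.

A set $E\subseteq H$ is an *explanation* if $\mathrm{KB}\wedge E$ is satisfiable and entails $M$. Minimality always refers to inclusion. A hypothesis is *relevant* if it lies in some minimal explanation. It is a *facet* if, in addition, some minimal explanation avoids it.

## 3 Facets in Explanations

> **IsFacet$(\Gamma)$**
>
> **Given:** An instance $(\mathrm{KB},H,M)$ over $\Gamma$ and a hypothesis $x\in H$.
>
> **Task:** Decide whether $x$ is a facet.

Schmidt et al. state their classification as a diagram. Written out, it reads as follows.

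**Theorem 3.1** (Schmidt et al. 2025). *For a constraint language $\Gamma$, the problem* IsFacet$(\Gamma)$ *is*

1. *in P if $\Gamma$ lies in $\mathsf{IV}_2$, $\mathsf{ID}_1$ or $\mathsf{IS}_{12}$;*
2. *NP-complete if $\Gamma$ is Schaefer and $\langle\Gamma\rangle$ contains $\mathsf{IS}^2_{11}$, $\mathsf{IE}$, $\mathsf{IL}_0$ or $\mathsf{IL}_3$;*
3. *$\Sigma_2^P$-complete if $\langle\Gamma\rangle$ contains $\mathsf{IN}$.*

*These cases cover every $\Gamma$ with $\langle\Gamma\rangle\notin\{\mathsf{IL},\mathsf{IL}_1\}$. The same classification holds for deciding relevance.*

We first remove minimality from the definitions.

**Lemma 3.2.** *A hypothesis $x$ is relevant if and only if there is an explanation $E$ such that $E\setminus\{x\}$ is not an explanation. It is a facet if and only if, in addition, some explanation avoids $x$.*

*Proof.* A minimal explanation containing $x$ is such a set $E$. Conversely, a set lying between two explanations is an explanation. So if $E$ is one and $E\setminus\{x\}$ is not, every minimal explanation inside $E$ contains $x$. The second claim holds because every explanation contains a minimal one. ∎

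### 3.1 Computational Upper Bounds

**Lemma 3.3.** IsFacet$(\Gamma)$ *and relevance are in $\Sigma_2^P$. They are in NP if $\Gamma$ is Schaefer.*

*Proof.* Guess the sets in Lemma 3.2. To test whether a set $E$ is an explanation, test the satisfiability of $\mathrm{KB}\wedge E$ and of $\mathrm{KB}\wedge E\wedge\neg m$ for each $m\in M$. An NP oracle answers these questions, and for Schaefer languages no oracle is needed. ∎

For the tractable cases, we reject if $\mathrm{KB}$ is unsatisfiable, and we delete from $M$ every variable entailed by $\mathrm{KB}$ alone. The deletion does not change the explanations. We then compute, in polynomial time,

$$H_m=\{h\in H : \mathrm{KB}\wedge h \text{ is satisfiable and entails } m\}\quad(m\in M),\qquad U=\bigcup_{m\in M}H_m .$$

A *hitting set* is a subset of $U$ that meets every $H_m$.

**Lemma 3.4.** *Let $\Gamma$ lie in $\mathsf{IV}_2$, $\mathsf{ID}_1$ or $\mathsf{IS}_{12}$, and let $E$ be an explanation of an instance prepared as above. Then $E$ meets every $H_m$, and $\mathrm{KB}\wedge U$ is satisfiable.*

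*Proof.* Suppose first that $\Gamma\subseteq\mathsf{IV}_2$. The coordinatewise OR of models of a dual Horn formula is again a model. Since each $h\in U$ is true in some model, $\mathrm{KB}\wedge U$ is satisfiable. If $E$ missed $H_m$, then $\mathrm{KB}\wedge h\wedge\neg m$ would have a model for each $h\in E$. The OR of these and a model of $\mathrm{KB}\wedge\neg m$ would satisfy $\mathrm{KB}\wedge E\wedge\neg m$, which is impossible.

In the other two cases, write $\mathrm{KB}$ as in Table 1. We claim:

$$\text{if } F\subseteq H,\ m\in M,\text{ and } \mathrm{KB}\wedge F \text{ is satisfiable and entails } m,\text{ then } \mathrm{KB}\models(h=m)\text{ for some } h\in F. \tag{1}$$

Take models $\sigma$ of $\mathrm{KB}\wedge F$ and $\tau$ of $\mathrm{KB}\wedge\neg m$. Let $K$ be the component of $m$ in the graph formed by the equalities and disequalities. Let $\rho$ agree with $\tau$ on $K$ and with $\sigma$ elsewhere.

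Every unit clause, equality and disequality lies wholly inside or wholly outside $K$, so $\rho$ satisfies it. Other negative clauses occur only for $\mathsf{IS}_{12}$. There we have no disequalities, so $\tau$ is 0 on $K$ and $\rho\le\sigma$. Hence $\rho$ satisfies these clauses too.

Thus $\rho$ is a model of $\mathrm{KB}\wedge\neg m$. It must falsify some $h\in F$, and this $h$ lies in $K$. So $\mathrm{KB}$ entails either $h=m$ or $h\ne m$, and $\sigma(h)=\sigma(m)=1$ rules out the latter. This proves (1).

Taking $F=E$ shows that $E$ meets $H_m$. Taking $F=\{h\}$ shows that every $h\in H_m$ is equivalent to $m$ under $\mathrm{KB}$. Hence a model of $\mathrm{KB}\wedge E$, which satisfies $M$, also satisfies $U$. ∎

**Lemma 3.5.** *If $\Gamma$ lies in $\mathsf{IV}_2$, $\mathsf{ID}_1$ or $\mathsf{IS}_{12}$, then* IsFacet$(\Gamma)$ *and relevance are in P.*

*Proof.* If $\mathrm{KB}\wedge U$ is unsatisfiable, there is no explanation by Lemma 3.4, and we reject. Otherwise every hitting set is an explanation, and every explanation $E$ contains the hitting set $E\cap U$. So the minimal explanations are the minimal hitting sets.

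Only the inclusion-minimal sets $H_m$ need to be hit, so a relevant $x$ lies in one of them. Conversely, let $x$ lie in an inclusion-minimal $H_m$. Then $(U\setminus H_m)\cup\{x\}$ is a hitting set and $U\setminus H_m$ is not, so $x$ is relevant. Moreover, $U\setminus\{x\}$ is a hitting set exactly when $H_m\neq\{x\}$.

Thus $x$ is relevant if and only if it lies in an inclusion-minimal $H_m$, and it is a facet if and only if it lies in one with at least two elements. ∎

In Ingrid's case the two sets are {battery, cable, tank} and {battery, cable}. Only the second is minimal, and its elements are the facets.

### 3.2 Computational Lower Bounds

Call a relation *prime* if it depends on each of its coordinates and no two coordinates agree on all its tuples.

**Lemma 3.6.** *Let $\Delta\subseteq\langle\Gamma\rangle$ be a finite set of prime relations. An instance over $\Delta$ can be turned in polynomial time into an instance over $\Gamma$ with the same hypotheses and explanations.*

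*Proof.* Fix a definition over $\Gamma$ of each $R\in\Delta$. No chain of equality atoms links two free variables, since $R$ is prime. So we can remove all equality atoms by identifying variables, while keeping the free variables distinct. Each free variable still occurs, because $R$ depends on it.

Replace every atom of $\mathrm{KB}$ by its definition, using fresh variables for the quantified ones. The models of the new formula, restricted to the old variables, are exactly the old models. ∎

Both reductions below use only prime relations. For each we show that a yes-instance makes $x$ a facet, and that $x$ is relevant only for a yes-instance. This proves hardness of both problems at once.

**Lemma 3.7.** IsFacet$(\Gamma)$ *and relevance are NP-hard if $\langle\Gamma\rangle$ contains $\mathsf{IS}^2_{11}$ or $\mathsf{IE}$. They are $\Sigma_2^P$-hard if it contains $\mathsf{IN}$.*

*Proof.* Let $\Phi=\exists X\forall Y\,(D_1\wedge\dots\wedge D_n)$, where each $D_j$ is a nonempty disjunction of terms, and each term has one to three literals on distinct variables. Take fresh variables $x,y,g_1,\dots,g_n$, and $\bar v$ for each $v\in X$. For a term $T$, obtain $T'$ by replacing $\neg v$ with $\bar v$ for all $v\in X$. Define

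$$H=\{v,\bar v: v\in X\}\cup\{x,y\},\qquad M=\{x,g_1,\dots,g_n\},$$

$$\mathrm{KB}=(y\to x)\ \wedge\ \bigwedge_{j=1}^n\ \bigwedge_{T\in D_j}(T'\to g_j)\ \wedge\ \bigwedge_{v\in X}N_v .$$

The conflict clauses $N_v$ come in two versions: either all are $(\neg v\vee\neg\bar v)$, or all are $(v\wedge\bar v\to x)$.

**Correctness.** For an assignment $\alpha$ to $X$, let

$$E_\alpha=\{v:\alpha(v)=1\}\cup\{\bar v:\alpha(v)=0\}.$$

Given also an assignment $\beta$ to $Y$ and a bit $b$, extend $(\alpha,\beta)$ by

$$\bar v=1-\alpha(v),\qquad g_j=D_j(\alpha,\beta),\qquad x=y=b .$$

The result $\mu(\alpha,\beta,b)$ is a model of $\mathrm{KB}\wedge E_\alpha$ in both versions.

("$\Rightarrow$"): Let $\alpha$ witness that $\Phi$ is true. Consider any model of $\mathrm{KB}\wedge E_\alpha$, with restriction $\beta$ to $Y$. Each $D_j$ has a term $T$ true under $(\alpha,\beta)$, so the model satisfies $T'$ and hence $g_j$. Therefore $E_\alpha\cup\{x\}$ and $E_\alpha\cup\{y\}$ both entail $M$ under $\mathrm{KB}$. The models $\mu(\alpha,\beta,1)$ show that both are explanations, and the models $\mu(\alpha,\beta,0)$ show that $E_\alpha$ is not. By Lemma 3.2, $x$ is a facet.

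("$\Leftarrow$"): Let $E$ be a minimal explanation containing $x$. It contains no pair $v,\bar v$. In the first version such a pair is inconsistent, and in the second it entails $x$, so that $x$ could be dropped. Hence $E\subseteq E_\alpha\cup\{x,y\}$ for some $\alpha$. For every $\beta$, the model $\mu(\alpha,\beta,1)$ satisfies $E$, and therefore all $g_j$. So $D_j(\alpha,\beta)=1$ for all $j$ and $\beta$, and $\Phi$ is true.

**The co-clones $\mathsf{IS}^2_{11}$ and $\mathsf{IE}$.** CNF satisfiability is the case where $Y$ is empty and each term is a single literal. Then $\mathrm{KB}$ consists of implications and conflict clauses. These relations are prime. They lie in $\mathsf{IS}^2_{11}$ in the first version and in $\mathsf{IE}$ in the second. Lemma 3.6 gives NP-hardness.

**The co-clone $\mathsf{IN}$.** Take the $\Sigma_2^P$-hard case $n=1$ and the second version. Every clause $C$ of $\mathrm{KB}$ has two to four literals, at least one of them positive. Take one fresh variable $t$, add it to $H$ and $M$, and replace each $C$ by

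$$C^*=(\neg t\vee C)\wedge(t\vee\widetilde C),$$

where $\widetilde C$ is $C$ with every literal negated.

The relation $C^*$ excludes exactly two tuples. They are complementary, and neither is constant because $C$ has a positive literal. So $C^*\in\mathsf{IN}$. It is also prime, as its arity is at least three: changing one coordinate of an excluded tuple gives an allowed one, and forcing two coordinates to agree would exclude at least four tuples.

The new models with $t=1$ are the models of $\mathrm{KB}$, and those with $t=0$ are their complements. Now $\mathrm{KB}$ has a model in which $g_1$ is true and all old hypotheses are false. Its complement makes all old hypotheses true and $t$ false. Hence every new explanation contains $t$, and the new explanations are exactly the old ones with $t$ added. The status of $x$ is unchanged, and Lemma 3.6 gives $\Sigma_2^P$-hardness. ∎

Equations cannot express an implication $\ell\to g$. They can, however, offer the equivalence $\ell\leftrightarrow g$ as a hypothesis.

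**Lemma 3.8.** IsFacet$(\Gamma)$ *and relevance are NP-hard if $\langle\Gamma\rangle$ contains $\mathsf{IL}_0$ or $\mathsf{IL}_3$.*

*Proof.* Let $\varphi=C_1\wedge\dots\wedge C_n$ be a CNF formula with nonempty clauses. Add the clause $C_0=(x\vee\neg x)$ for a fresh variable $x$. Represent each literal $\neg v$, including $\neg x$, by a new variable $\bar v$. With fresh variables $t$, $g_j$ and $h_{j,\ell}$, let $\mathrm{KB}$ consist of

$$\ell\oplus g_j\oplus h_{j,\ell}\oplus t=0\qquad(0\le j\le n,\ \ell\in C_j)$$

and one equation for each pair $v,\bar v$. This equation is $v\oplus\bar v\oplus t=0$ for $\mathsf{IL}_0$, and $v\oplus\bar v=1$ for $\mathsf{IL}_3$. All these relations are prime and lie in the respective co-clone, so Lemma 3.6 applies.

Let $M=\{t,g_0,\dots,g_n\}$, and let $H$ contain all variables except the $g_j$. When $t=1$, the equations say exactly that $\bar v=\neg v$ and $h_{j,\ell}=(\ell\leftrightarrow g_j)$.

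("$\Rightarrow$"): Let $\alpha$ satisfy $\varphi$, with either value for $x$. Extend it to the model $\sigma$ in which $t$ and all $g_j$ are true, and let $E$ be the set of hypotheses true in $\sigma$. Each $C_j$ has a true literal $\ell$, and $t,\ell,h_{j,\ell}\in E$ force $g_j$. So $E$ is an explanation.

If we choose $\alpha(x)=0$, then $E$ avoids $x$. If we choose $\alpha(x)=1$, then flipping $x$, $\bar x$ and $g_0$ in $\sigma$ gives a model of $\mathrm{KB}\wedge(E\setminus\{x\})\wedge\neg g_0$. By Lemma 3.2, $x$ is a facet.

("$\Leftarrow$"): Let $E$ be any explanation and $\sigma$ a model of $\mathrm{KB}\wedge E$. Then $t$ and all $g_j$ are true in $\sigma$. Suppose that $\sigma$ falsifies some $C_j$. Then all $h_{j,\ell}$ with $\ell\in C_j$ are false, so none is in $E$. Flipping them together with $g_j$ gives a model of $\mathrm{KB}\wedge E\wedge\neg g_j$, a contradiction. Thus $\sigma$ satisfies $\varphi$. ∎

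**Proof of Theorem 3.1.** Item 1 is Lemma 3.5. In items 2 and 3, membership is Lemma 3.3 and hardness follows from Lemmas 3.7 and 3.8. By Table 2, only $\mathsf{IL}$ and $\mathsf{IL}_1$ are not covered. ∎

**Remark 3.9.** Schmidt et al. (2025, proof of Lemma 3.14) remove a unit clause $(t)$ from an arbitrary instance by adding $t$ to $H$ and $M$. In general, this step can create facets. For $\mathrm{KB}=(x\to t)\wedge(t)$, $H=\{x\}$ and $M=\{t\}$, the only minimal explanation is empty. After the step, the minimal explanations are $\{x\}$ and $\{t\}$. This is why Lemma 3.7 checks that every explanation contains $t$, and why Lemma 3.8 extracts a satisfying assignment from an arbitrary explanation.

## 4 The Two Remaining Affine Cases

**Theorem 4.1.** *If $\Gamma\subseteq\mathsf{IL}_1$, then* IsFacet$(\Gamma)$ *and relevance are in P.*

*Proof.* The all-1 assignment is a model, so every set of hypotheses is consistent with $\mathrm{KB}$. The complements of the models form a vector space $W$ over $\mathbb F_2$, a basis of which we compute by Gaussian elimination. Each variable $z$ gives a linear form $f_z\colon w\mapsto w(z)$ on $W$. Now $\mathrm{KB}\wedge E\models m$ says that $f_m$ vanishes wherever all $f_h$ with $h\in E$ vanish. So $E$ is an explanation if and only if the span of its forms contains $f_m$ for all $m\in M$.

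Some explanation avoids $x$ if and only if $H\setminus\{x\}$ is an explanation, so it remains to decide relevance. Reject if $H$ is not an explanation or if $f_x=0$. Otherwise choose $B\subseteq H$ with $x\in B$ whose forms are a basis of $V=\operatorname{span}\{f_h:h\in H\}$.

Build a bipartite graph with $B$ on one side, and with $H\setminus B$ and a disjoint copy of $M$ on the other. Join $z$ to $b\in B$ if $f_b$ occurs in the expansion of $f_z$. We claim that $x$ is relevant if and only if its component $K$ meets the copy of $M$. This can be tested in polynomial time.

("$\Rightarrow$"): Suppose that $K$ misses the copy of $M$. Consider the projection of $V$ that sends the basis forms of $B\cap K$ to zero and fixes the other basis forms. It sends the form of every vertex in $K$ to zero, and it fixes the forms of all other vertices, including every $f_m$. So if $E$ is an explanation, then so is $E\setminus K$. Hence $x$ is not relevant.

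("$\Leftarrow$"): Take a shortest path $m,b_1,z_1,b_2,\dots,z_{k-1},b_k=x$ from the copy of $M$ to $x$. Each $z_i$ lies in $H\setminus B$. Among $b_1,\dots,b_k$, the vertex $m$ is adjacent only to $b_1$, and $z_i$ only to $b_i$ and $b_{i+1}$. Put

$$E=(B\setminus\{b_1,\dots,b_{k-1}\})\cup\{z_1,\dots,z_{k-1}\}.$$

Working backwards from $b_k\in E$, we see that the span of the forms of $E$ contains every $f_{b_i}$. It therefore equals $V$, and $E$ is an explanation.

Let $\lambda\colon V\to\mathbb F_2$ add up the coefficients of $f_{b_1},\dots,f_{b_k}$. It vanishes on the forms of $E\setminus\{x\}$, while $\lambda(f_m)=1$. So $E\setminus\{x\}$ is not an explanation, and $x$ is relevant by Lemma 3.2. ∎

## 5 Conclusion

The classification of Schmidt et al. follows from one hitting set criterion and two direct reductions. The only outside results needed are the description of the Boolean co-clones and the textbook facts on satisfiability in Section 2.

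Theorem 4.1 turns the classification into a full trichotomy. Under the representation convention of Section 2.2, deciding facets or relevance is in P for languages inside $\mathsf{IV}_2$, $\mathsf{ID}_1$, $\mathsf{IS}_{12}$ or $\mathsf{IL}_1$. It is NP-complete for all other Schaefer languages, and $\Sigma_2^P$-complete for the rest.

## References

Berge, C. 1989. *Hypergraphs: Combinatorics of Finite Sets*. North-Holland.

Böhler, E., Reith, S., Schnoor, H. and Vollmer, H. 2005. Bases for Boolean co-clones. *Information Processing Letters* 96, 59–66.

Bylander, T., Allemang, D., Tanner, M. C. and Josephson, J. R. 1991. The computational complexity of abduction. *Artificial Intelligence* 49, 25–60.

Cook, S. A. 1971. The complexity of theorem-proving procedures. In *Proc. STOC*, 151–158.

Creignou, N., Kolaitis, P. and Zanuttini, B. 2008. Structure identification of Boolean relations and plain bases for co-clones. *Journal of Computer and System Sciences* 74, 1103–1115.

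Creignou, N. and Zanuttini, B. 2006. A complete classification of the complexity of propositional abduction. *SIAM Journal on Computing* 36, 207–229.

Eiter, T. and Gottlob, G. 1995. The complexity of logic-based abduction. *Journal of the ACM* 42, 3–42.

Friedrich, G., Gottlob, G. and Nejdl, W. 1990. Hypothesis classification, abductive diagnosis and therapy. In *Expert Systems in Engineering*, LNCS 462. Springer.

Krogdahl, S. 1977. The dependence graph for bases in matroids. *Discrete Mathematics* 19, 47–59.

Mahmood, Y., Meier, A. and Schmidt, J. 2021. Parameterized complexity of abduction in Schaefer's framework. *Journal of Logic and Computation* 31. arXiv:1906.00703.

Nordh, G. and Zanuttini, B. 2008. What makes propositional abduction tractable. *Artificial Intelligence* 172, 1245–1284.

Post, E. L. 1941. *The Two-Valued Iterative Systems of Mathematical Logic*. Princeton University Press.

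Schaefer, T. J. 1978. The complexity of satisfiability problems. In *Proc. STOC*, 216–226.

Schmidt, J., Maizia, M., Lagerkvist, V. and Fichte, J. K. 2025. Complexity of faceted explanations in propositional abduction. ICLP 2025. Extended version: arXiv:2507.14962.

Schmidt, J., Maizia, M., Lagerkvist, V. and Fichte, J. K. 2026. Representative sets in propositional abduction. arXiv:2607.21183.

Stockmeyer, L. J. 1976. The polynomial-time hierarchy. *Theoretical Computer Science* 3, 1–22.

Wrathall, C. 1976. Complete sets and the polynomial-time hierarchy. *Theoretical Computer Science* 3, 23–33.
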